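\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nn}{\mathcal{N}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}

\title{From Independent to Mixing Data without Entropy Conditions:
Donsker Classes and Inference in Partially Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Semiparametric inference without sample splitting usually rests on stochastic
equicontinuity, which for time series is derived from entropy bounds. This paper
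derives it directly from the i.i.d.\ case. Consider a stationary sequence whose
mixing coefficients satisfy $\rho(j)+\beta(j)^{1/2}=O((\log j)^{-a})$ for some
$a>2$. Over any countable class of functions, the expected supremum of its
empirical process at sample size $n$ is at most a constant times the largest such
expectation for i.i.d.\ samples of size at most $n$ from the same marginal law.
Every countable class that is Donsker for that law is Donsker for the sequence,
and a block bootstrap is consistent over it. For geometrically $\beta$-mixing
Markov chains, all Donsker classes carry over if and only if the chain is
$\rho$-mixing. If one assumes only $\beta(j)=O(j^{-b})$ with $b>1$, the inequality
and the Donsker theorem hold after a single reweighting of the marginal law, the
same for every class. As an application, under moment and smoothness conditions,
Robinson's estimator with deep neural networks fitted on the full sample is
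$\sqrt n$-consistent and asymptotically normal when $\beta$ and $\rho$ decay at
any polynomial rate.
\end{abstract}

\section{Introduction}\label{sec:intro}

The partially linear model of \citet{engle} and \citet{robinson},
\begin{equation}\label{eq:plm}
Y_t=T_t\theta_0+g(X_t)+u_t,\qquad \E[u_t\mid T_t,X_t]=0,
\end{equation}
is a basic test case for inference after machine learning. In time series
applications $X_t$ often contains lags of $Y_t$, and one would like to fit the
nuisance functions and estimate $\theta_0$ on the same observations.
\citet{brown} shows that this can be done with deep neural networks (DNNs) under
geometric $\beta$-mixing, and proposes general conditions for semiparametric
inference as the next step. The main work in that paper is a proof of stochastic
equicontinuity. It couples the data with independent blocks whose length grows
with $n$, and then repeats an i.i.d.\ complexity calculation for the networks.

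This raises a question that concerns every first stage estimator. \emph{If a
class of functions is well behaved under i.i.d.\ sampling, for whatever reason,
must it be well behaved under mixing?} Blocking does not answer it. The block
length enters the resulting bound, and that length is of order $\log n$ under
geometric mixing and a power of $n$ under polynomial mixing.

Let $\{Z_t\}_{t\in\mathbb Z}$ be a strictly stationary sequence in a standard
Borel space, with marginal law $\pi$. In \eqref{eq:plm}, $Z_t=(Y_t,T_t,X_t)$. For
two random elements $U$ and $V$, let
\[
\beta(U,V)=\|\P_{(U,V)}-\P_U\otimes\P_V\|_{\TV},\qquad
\rho(U,V)=\sup_{f,h}\mathrm{Corr}\big(f(U),h(V)\big),
\]
where $f(U)$ and $h(V)$ are square integrable. Write $\beta(j)$ and $\rho(j)$ for
these quantities when $U=\{Z_t\}_{t\le0}$ and $V=\{Z_t\}_{t\ge j}$.

The answer is yes when both coefficients decay at a suitable logarithmic rate.
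Theorem \ref{thm:comp} bounds the empirical process over an arbitrary countable
class by its i.i.d.\ counterpart, with no factor that grows with $n$. Theorem
\ref{thm:donsker} shows that every such class that is Donsker for $\pi$ is
Donsker for the sequence. No densities or Markov property are assumed, so $Z_t$
may contain lagged outcomes. Under geometric $\beta$-mixing alone the answer is
no: Theorem \ref{thm:markov} shows that, among geometrically $\beta$-mixing Markov
chains, the Donsker classes all carry over exactly when the chain is
$\rho$-mixing. When $\beta(j)=O(j^{-b})$ with $b>1$, however, it is enough to
check the i.i.d.\ property under one reweighted version of $\pi$. Theorem
\ref{thm:plm} applies these results to \eqref{eq:plm}.

The paper is related to two lines of work. The first is empirical process theory
for dependent data. The closest result in form is that of \citet{nobel}, who show
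that uniform \emph{laws of large numbers} pass from i.i.d.\ to $\beta$-mixing
sequences with the same marginal law. Theorem \ref{thm:donsker} is a counterpart
for the central limit theorem, and we know of no earlier one. Existing uniform
central limit theorems restrict the class through a VC property
\citep{arcones}, bracketing \citep{ap,dmr} or uniform entropy \citep{rio98}, and
they ask for summable mixing coefficients. Logarithmic $\rho$-mixing rates are
known to suffice for one function \citep{ibr75} and for the distribution function
on the line \citep{shaoyu}. Rademacher bounds for general classes have used the
blocking method of \citet{yu} and pay for the block length \citep{mohri,brock}.
\citet{deb} and \citet{ziemann} reduce or remove this cost under entropy or
norm-equivalence conditions. The second line of work concerns inference after
machine learning. The role of stochastic equicontinuity is set out by
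\citet{andrews}. Full-sample estimation is studied by \citet{farrell} for i.i.d.\
data, by \citet{brown} for geometrically mixing data, and by \citet{chenchiang}
under multiway clustering. \citet{balkus} and \citet{ciganovic} study
cross-fitting with dependent observations.

\medskip\noindent\textbf{Notation:}
For a signed measure $\nu$ write $\nu f=\int f\,d\nu$ and
$\|\nu\|_\F=\sup_{f\in\F}|\nu f|$. The total variation distance is the largest
difference between the probabilities of an event. All classes are countable, which
avoids questions of measurability. A class that is separable in the supremum norm
is treated through a countable dense subclass. Put
\[
S_n=\sum_{t=1}^n(\delta_{Z_t}-\pi),\qquad \G_n=n^{-1/2}S_n,\qquad
R_m(\F;P)=\E\Big\|\sum_{i=1}^m(\delta_{W_i}-P)\Big\|_\F,
\]
where the $W_i$ are i.i.d.\ with law $P$. A class is \emph{Donsker for
$\{Z_t\}$} if $\G_n$ converges weakly in $\ell^\infty(\F)$ to a tight Gaussian
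process. It is \emph{$P$-Donsker} if it is Donsker for $\{W_i\}$. The variables
$\xi_1,\xi_2,\ldots$ are independent Rademacher signs, independent of everything
else.

\section{Empirical Processes under Dependent Data}\label{sec:emp}

\subsection{Comparison with Independent Sampling}

Let $\eta(j)=\rho(j)+\beta(j)^{1/2}$ and let $\gamma\in(0,1]$.

\begin{assumption}\label{as:mix}
$\sum_{k\ge0}\eta(2^k)^\gamma<\infty$.
\end{assumption}

The assumption holds if $\eta(j)=O((\log j)^{-a})$ with $a>1/\gamma$. It holds for
every $\gamma$ if both coefficients decay at some polynomial rate. Both decay
geometrically for Gaussian ARMA processes, uniformly ergodic Markov chains and
reversible geometrically ergodic chains; see \citet{bradley} and \citet{rr}.
Taking functions of finitely many lags preserves the assumption.

\begin{theorem}\label{thm:comp}
\leavevmode
\begin{enumerate}
\item Suppose Assumption \ref{as:mix} holds. For each $\epsilon>0$ there is
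$C_\epsilon<\infty$ such that, for all $n$ and all countable $\F\subset L^1(\pi)$,
\[
\E\|S_n\|_\F\le C_\epsilon R_n(\F;\pi)
+\epsilon\max_{1\le m\le n}\Big(\frac nm\Big)^{\gamma}R_m(\F;\pi).
\]
The constant depends only on $\epsilon$, $\gamma$ and $\eta(\cdot)$, and it is
also valid for sequences with smaller $\eta(\cdot)$.
\item Suppose instead that $\beta(j)=O(j^{-b})$, and fix $0<c<b$. There is a
probability measure $\mu$, determined by the process and $c$, whose density
$d\mu/d\pi$ is bounded away from zero and lies in $L^s(\pi)$ for $1\le s<b/c$,
with the following property. For each $\gamma\in(1/(1+c),1]$ there is $C<\infty$
such that, for all $n$ and all countable $\F\subset L^1(\mu)$,
\[
\E\|S_n\|_\F\le C\max_{1\le m\le n}\Big(\frac nm\Big)^{\gamma}R_m(\F;\mu).
\]
\end{enumerate}
\end{theorem}

With $\gamma=1/2$, part (i) gives
$\E\|\G_n\|_\F\le C\max_{m\le n}m^{-1/2}R_m(\F;\pi)$. Since the constants do not
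involve $\F$, the class may grow with $n$ or be a shrinking neighborhood of a
nuisance function.

Smaller sample sizes have to appear on the right. Consider the chain on $N$ points
that stays in place with probability $1/2$ and otherwise draws a uniform point.
Let $\F$ consist of the indicators of single points, and take $N$ much larger than
$n^2$. Then $R_n(\F;\pi)$ is bounded, while the longest run makes $\E\|S_n\|_\F$
of order $\log n$.

The new ingredient in part (i) is a coupling. The lemma of \citet{berbee} makes two
blocks independent by altering one of them with small probability. That small
probability may be concentrated on the blocks that matter most for $\F$. Lemma
\ref{lem:couple} allows either block to be altered, and keeps the probability of
altering it small \emph{conditionally on its value}. The altered blocks are then
no worse than a random subsample, whatever the class. We insert this coupling into
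a doubling argument modeled on the variance estimates of \citet{ibr75}, with the
variance replaced by a version of the central limit norm of \citet{pisier}. Part
(ii) uses the coupling of \citet{goldstein}, which \citet{rio98} brought to
empirical processes. For the variance of a single function, the idea of
reweighting $\pi$ appears in \citet{viennet}.

\subsection{Donsker Classes}

Given a block length $\ell$, let $k=\lfloor n/\ell\rfloor$ and let $\hat\pi$ be
the empirical measure of $Z_1,\ldots,Z_{k\ell}$. The block multiplier bootstrap
process is
\[
\G_n^*=\frac1{\sqrt{k\ell}}\sum_{i=1}^k\xi_i
\sum_{t=(i-1)\ell+1}^{i\ell}(\delta_{Z_t}-\hat\pi).
\]

\begin{theorem}\label{thm:donsker}
\leavevmode
\begin{enumerate}
\item Suppose Assumption \ref{as:mix} holds with $\gamma=1/2$. Then every countable
$\pi$-Donsker class is Donsker for $\{Z_t\}$. If $\ell\to\infty$ and
$\ell/n\to0$, the conditional law of $\G_n^*$ given the data converges in
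probability, in the bounded Lipschitz distance, to the limit law of $\G_n$.
\item Suppose $\beta(j)=O(j^{-b})$ with $b>1$, and take $\mu$ from Theorem
\ref{thm:comp}(ii) with $1<c<b$. Then every countable $\mu$-Donsker class is
Donsker for $\{Z_t\}$.
\end{enumerate}
\end{theorem}

In particular, a countable class that is Donsker for every law remains Donsker for
every stationary sequence with $\beta(j)=O(j^{-b})$, $b>1$. Neither part assumes
bounded functions or any moments beyond those that the i.i.d.\ property already
implies.

\subsection{Necessity of the Conditions}

For Markov chains that mix as fast as in \citet{brown}, there is an exact
characterization. The chain need not be reversible.

\begin{theorem}\label{thm:markov}
Let $\{Z_t\}$ be a stationary Markov chain with $\sum_j\beta(j)^{1/2}<\infty$.
Every countable $\pi$-Donsker class is Donsker for $\{Z_t\}$ if and only if
$\rho(j)\to0$.
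\end{theorem}

The reweighting in Theorem \ref{thm:donsker}(ii) is therefore unavoidable. To see
this, cut the integers into intervals by independent tosses of a fair coin. Let
$Z_t$ record the length of the interval containing $t$ and the position of $t$
in it. This chain is geometrically $\beta$-mixing. The indicator that the length
equals $L$ has lag-$j$ correlation tending to one as $L\to\infty$, so $\rho(j)=1$
for every $j$.

The coefficient $\beta$ cannot be dropped from Theorem \ref{thm:comp}(i) when
$\gamma<1$. Take the random walk on a regular expander graph of fixed degree with
$N$ vertices, so that $\rho(j)\le\rho_0^j$ with $\rho_0<1$ free of $N$. Let $\F$
consist of the indicators of balls of radius $n$, and let $N\to\infty$ with $n$
fixed. The whole path lies in one ball, while no two i.i.d.\ points do, with
probability tending to one. Hence $\E\|S_n\|_\F\to n$ and $R_m(\F;\pi)\to1$ for
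$m\le n$.

Some rate is needed as well. The Gaussian sequence with spectral density
$\exp\{\sum_{k\ge2}\cos(k\lambda)/(k\log k)\}$ is both $\beta$- and
$\rho$-mixing \citep[Chapter IV]{ir}, and the variances of its partial sums grow
faster than $n$. Under $\beta(j)=O(j^{-b})$ with $b<1$, the central limit theorem
can fail for a single bounded function \citep{davydov}.

\section{Inference in Partially Linear Models}\label{sec:plm}

In model \eqref{eq:plm}, put $f_T(X_t)=\E[T_t\mid X_t]$,
$f_Y(X_t)=\E[Y_t\mid X_t]$ and $V_t=T_t-f_T(X_t)$. The estimator of
\citet{robinson} is
\[
\hat\theta=\frac{\sum_{t=1}^n\{T_t-\hat f_T(X_t)\}\{Y_t-\hat f_Y(X_t)\}}
{\sum_{t=1}^n\{T_t-\hat f_T(X_t)\}^2}.
\]

\subsection{First Stage Estimation}

Both regressions are fitted on the full sample, and each may use its own class.

\begin{assumption}\label{as:plm}
\leavevmode
\begin{enumerate}
\item $\E|Y_t|^q+\E|T_t|^q<\infty$ for some $q>4$, $\E V_t^2>0$, and
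$|f_T|,|f_Y|\le B$ for a constant $B$.
\item For each $f_0\in\{f_T,f_Y\}$, the estimator of $f_0$ minimizes the average
squared residual, up to an error $o_P(n^{-1/2})$, over a nonrandom class $\Nn$.
The class is separable in the supremum norm and bounded by $B$, and
$\inf_{f\in\Nn}\|f-f_0\|_{L^2(\pi)}=o(n^{-1/4})$.
\item There are $\epsilon>0$ and $D_n\ge1$ with $n^{2/q}D_n=O(n^{1/2-\epsilon})$
such that, for both classes, all $m\le n$ and all $\delta>0$,
\[
\E\sup_{h\in\Nn-f_0,\ \|h\|_{L^2(P)}\le\delta}
\Big|\sum_{i=1}^m\xi_ih(W_i)\Big|\le\delta\sqrt{mD_n}+D_n.
\]
Here the $W_i$ are i.i.d.\ with law $P$, and an empty supremum is zero. The laws
$P$ are specified in Theorem \ref{thm:plm}.
\end{enumerate}
\end{assumption}

Part (iii) is a local Rademacher bound for \emph{independent} observations, with
effective dimension $D_n$. It may come from a parameter count, a norm constraint
or the eigenvalues of a kernel.

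\subsection{Asymptotic Properties of $\hat\theta$}

\begin{theorem}\label{thm:plm}
Suppose that \eqref{eq:plm} and Assumption \ref{as:plm} hold, in one of the
following two settings:
\begin{enumerate}
\item[(a)] $\beta(j)+\rho(j)=O(j^{-a})$ for some $a>0$, and $P$ in Assumption
\ref{as:plm}(iii) is the law of $X_t$;
\item[(b)] $\beta(j)=O(j^{-b})$ for every $b$, and Assumption \ref{as:plm}(iii)
holds for every $P$.
\end{enumerate}
Then $\sigma^2=\lim_n n^{-1}\Var(\sum_{t=1}^nV_tu_t)$ exists, and
\[
\sqrt n(\hat\theta-\theta_0)=\frac{1}{\sqrt n\,\E V_0^2}\sum_{t=1}^nV_tu_t+o_P(1)
\ \overset{d}{\to}\ N\big(0,\ \sigma^2/(\E V_0^2)^2\big).
\]
\end{theorem}

\begin{corollary}\label{cor:dnn}
Suppose that \eqref{eq:plm}, Assumption \ref{as:plm}(i) and the mixing rate in (a)
or (b) hold. Let $X_t\in[0,1]^d$, and let $f_T$ and $f_Y$ be H\"older of order
$p>dq/\{2(q-4)\}$. Fit both by least squares, up to an error $o_P(n^{-1/2})$, over
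fully connected ReLU networks with output clipped to $[-B,B]$, depth
$\lceil C\log n\rceil$ and width $\lceil n^w\rceil$. If $C$ is large enough and
$d/(8p)<w<1/4-1/q$, then the conclusion of Theorem \ref{thm:plm} holds.
\end{corollary}

In setting (a), the permitted network size and the required smoothness do not
depend on $a$. They are what the same argument gives for independent data, even if
the mixing coefficients are not summable. When all moments exist the smoothness
condition is $p>d/2$, compared with $p>d$ in \citet{brown}. This last gain comes
from the approximation theorem of \citet{kl}.

\section{Conclusion}\label{sec:conc}

For stationary sequences satisfying Assumption \ref{as:mix}, bounds on empirical
processes can be established under independent sampling and then used for the time
series. Under $\beta(j)=O(j^{-b})$ with $b>1$, the same is true after one change
of the marginal law. This supplies the stochastic equicontinuity step for
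full-sample semiparametric estimators without reference to a particular learner.

Three points are left open. We do not know the best logarithmic rate in Theorem
\ref{thm:donsker}(i). Theorem \ref{thm:donsker}(ii) does not reach the boundary
condition $\sum_j\beta(j)<\infty$, which \citet{dmr} and \citet{rio98} attain under
entropy conditions. Finally, the necessity of $\rho$-mixing is proved only for
Markov chains.

\appendix

\section{Proof of Theorem \ref{thm:comp}}\label{app:comp}

We start with two lemmas. Throughout, $\|\cdot\|=\|\cdot\|_\F$. We use the standard
symmetrization inequalities \citep[Chapter 6]{lt}. For independent processes
$\phi_i$ indexed by $\F$,
\[
\E\Big\|\sum_i(\phi_i-\E\phi_i)\Big\|\le2\,\E\Big\|\sum_i\xi_i\phi_i\Big\|,
\]
and $\E\|\sum_i\xi_i\phi_i\|\le2\,\E\|\sum_i\phi_i\|$ if the $\phi_i$ are centered.
By Jensen's inequality, deleting terms from a sum of independent centered
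processes cannot increase its expected norm.

\subsection{Thinning}

\begin{lemma}\label{lem:thin}
Let $W_i$ be i.i.d.\ with law $P$, and let $\phi(W_i)$ be a centered process with
$\E\|\sum_{i\le k}\phi(W_i)\|\le Ak^\gamma$ for all $k\le m$. Let
$(U_i,\one_{E_i})$ be i.i.d.\ with $\P(U_i\in\cdot\,,E_i)\le\kappa P$. Then
\[
\E\Big\|\sum_{i=1}^m\xi_i\one_{E_i}\phi(U_i)\Big\|\le
\begin{cases}2A(\kappa m)^\gamma,&\kappa\le1,\\
4\kappa Am^\gamma,&\kappa>1.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $\kappa\le1$, and write $\P(U_i\in dw,E_i)=\kappa h(w)P(dw)$ with
$0\le h\le1$. Then $\one_{E_i}\phi(U_i)$ has the law of $I_iJ_i\phi(W_i)$, where
$J_i$ is Bernoulli with mean $h(W_i)$ given $W_i$, and $I_i$ is an independent
Bernoulli variable with mean $\kappa$. Conditionally on everything except the
signs, replacing each $J_i$ by one can only increase the expected norm. Now
condition on the $I_i$, put $N=\sum_iI_i$, and remove the signs. This gives the
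bound $2A\,\E N^\gamma\le2A(\kappa m)^\gamma$.

If $\kappa>1$, split $E_i$ into $\lceil\kappa\rceil\le2\kappa$ events by an
independent uniform label, and apply the case $\kappa=1$ to each.
\end{proof}

\subsection{Coupling}

\begin{lemma}\label{lem:couple}
Let $U$ and $V$ take values in standard Borel spaces and have laws $P$ and $Q$. Put
$\eta=\rho(U,V)+\beta(U,V)^{1/2}$. On an extension of the probability space there
are independent $\tilde U\sim P$ and $\tilde V\sim Q$, and events $E$ and $E'$,
such that $\tilde U=U$ outside $E$, $\tilde V=V$ outside $E'$, and almost surely
\[
\max\big\{\P(E\mid U),\ \P(E\mid\tilde U),\ \P(E'\mid V),\
\P(E'\mid\tilde V)\big\}\le3\eta.
\]
\end{lemma}

\begin{proof}
Write $\beta=\beta(U,V)$ and $\rho=\rho(U,V)$. If $\beta=0$, nothing needs to be
changed. If $3\eta\ge1$, take independent copies and let $E$ and $E'$ be the whole
space. So assume $\beta>0$ and $\eta<1/3$, and put $\tau=2\eta$. Fix regular
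conditional distributions, and define
\[
A=\big\{u:\|\P(V\in\cdot\mid U=u)-Q\|_{\TV}>\beta^{1/2}\big\}.
\]
The distance in this definition has mean $\beta$, so $P(A)\le\beta^{1/2}$.

\emph{Step 1.} We construct a measurable set $G$ of pairs $(u,v)$, all with
$u\in A$, such that almost surely
\begin{equation}\label{eq:G}
\P\big((U,V)\in G\mid V\big)\le\tau,\qquad
\P\big((U,V)\notin G\mid U\big)\le\tau\ \text{ on }\{U\in A\}.
\end{equation}
The construction imitates the repeated removal of low-degree vertices from a
graph. Let $A_0=A$, let $B_0$ be the whole range of $V$, and set
\begin{align*}
B_{i+1}&=\{v\in B_i:\P(U\in A_i\mid V=v)>\tau\},\\
A_{i+1}&=\{u\in A_i:\P(V\in B_{i+1}\mid U=u)>\tau\}.
\end{align*}
Let $A_\infty$ and $B_\infty$ be the decreasing limits, and put
$s=\max\{P(A_\infty),Q(B_\infty)\}$. We have $\P(U\in A_\infty\mid V=v)\ge\tau$ on
$B_\infty$, and $\P(V\in B_\infty\mid U=u)\ge\tau$ on $A_\infty$. Therefore
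\[
\tau s\le\P(U\in A_\infty,V\in B_\infty)
\le P(A_\infty)Q(B_\infty)+\rho\sqrt{P(A_\infty)Q(B_\infty)}\le\eta s,
\]
which forces $s=0$. Take $G=\bigcup_{i\ge0}A_i\times(B_i\setminus B_{i+1})$. For
$v\in B_i\setminus B_{i+1}$, the section of $G$ at $v$ is $A_i$, which has
conditional probability at most $\tau$. For $u\in A_i\setminus A_{i+1}$, the
complement of the section at $u$ is $B_{i+1}$, which has conditional probability
at most $\tau$. This proves \eqref{eq:G}.

\emph{Step 2: altering $V$.} Put $h(v)=\P((U,V)\in G\mid V=v)$. Let $\omega$ be
uniform on $[0,1]$ and let $V^\circ\sim Q$, independent of each other and of
$(U,V)$. Define
\[
E'=\{(U,V)\in G\}\cup\Big\{\omega\le\frac{\tau-h(V)}{1-h(V)}\Big\},
\qquad
\tilde V=\begin{cases}V^\circ&\text{on }E',\\ V&\text{otherwise.}\end{cases}
\]
Then $\P(E'\mid V)=\tau$. It follows that $\tilde V\sim Q$ and
$\P(E'\mid\tilde V)=\tau$.

Given $U=u\in A$, we have $\tilde V=V^\circ$ with probability at least $1-\tau$.
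Given $U=u\notin A$, we have $\tilde V=V$ with probability at least $1-\tau$,
because $(\tau-h)/(1-h)\le\tau$. In both cases
\begin{equation}\label{eq:phi}
\|\P(\tilde V\in\cdot\mid U=u)-Q\|_{\TV}\le\tau+\beta^{1/2}\le3\eta.
\end{equation}

\emph{Step 3: altering $U$.} Conditionally on $\tilde V$, couple $U$ maximally
with a variable $\tilde U$ of law $P$, as in \citet{berbee}. Then $\tilde U$ is
independent of $\tilde V$. Put $E=\{U\ne\tilde U\}$, and let $\lambda^+$ and
$\lambda^-$ be the positive and negative parts of $\P_{(U,\tilde V)}-P\otimes Q$.
By the definition of the maximal coupling,
\[
\P\big((U,\tilde V)\in\cdot\,,E\big)=\lambda^+,\qquad
\P\big((\tilde U,\tilde V)\in\cdot\,,E\big)=\lambda^-.
\]
Disintegrate these two measures over the first coordinate. The first marginal of
each has a density with respect to $P$, equal to the left side of \eqref{eq:phi}.
Hence $\P(E\mid U)\le3\eta$ and $\P(E\mid\tilde U)\le3\eta$.
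\end{proof}

\subsection{Proof of Part (i)}

Fix $n$. Write $R_m=R_m(\F;\pi)$ and $M=\max_{m\le n}m^{-\gamma}R_m$, which we may
assume is finite. Let $r(m,\ell)$ be the expected norm of the sum of $m$
independent copies of $S_\ell$. Thus $r(m,1)=R_m$, $r(1,n)=\E\|S_n\|$, and
$r(m,\ell)\le\ell R_m$ by the triangle inequality. Define
\[
a_k=\max\big\{(m\ell)^{-\gamma}r(m,\ell):\ \ell\le2^k,\ m\ell\le n\big\},
\]
so that $a_2\le4M$.

Let $k\ge2$, $2^k<\ell\le2^{k+1}$ and $m\ell\le n$. Choose
$j\in\{2^{\lfloor k/2\rfloor},2^{\lfloor k/2\rfloor}+1\}$ with the same parity as
$\ell$, and write $\ell=2v+j$. Both $v$ and $j$ lie between $1$ and $2^k$. Split
$S_\ell=S'+S^\circ+S''$ into sums over consecutive blocks of lengths $v$, $j$ and
$v$. Lemma \ref{lem:couple}, applied to the two outer blocks, gives
\[
S_\ell=(\tilde S'+\tilde S'')+S^\circ
+\one_E(S'-\tilde S')+\one_{E'}(S''-\tilde S''),
\]
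where $\tilde S'$ and $\tilde S''$ are independent copies of $S_v$.

Sum $m$ independent copies of this identity. The first term contributes $r(2m,v)$,
and the second contributes $r(m,j)\le a_k(mj)^\gamma$. The third term equals
$S'-\tilde S'$, so it is centered. Symmetrize it, and apply Lemma \ref{lem:thin}
separately to $\one_ES'$ and $\one_E\tilde S'$, with $A=a_kv^\gamma$ and
$\kappa=\min\{1,3\eta(j)\}$. Its contribution is at most
$8a_k(\kappa mv)^\gamma$. The same bound holds for the fourth term. Since
$j/\ell\le2^{1-k/2}$, we obtain
\begin{equation}\label{eq:rec}
r(m,\ell)\le r(2m,v)+e_ka_k(m\ell)^\gamma,\qquad
e_k=48\,\eta\big(2^{\lfloor k/2\rfloor}\big)^\gamma+2^{\gamma(1-k/2)}.
\end{equation}

Assumption \ref{as:mix} gives $\sum_ke_k<\infty$. As $2mv\le m\ell$, inequality
\eqref{eq:rec} implies $a_{k+1}\le(1+e_k)a_k$. Hence, with
$C_0=4\exp(\sum_{k\ge2}e_k)$,
\begin{equation}\label{eq:crude}
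r(m,\ell)\le C_0M(m\ell)^\gamma\qquad\text{whenever }m\ell\le n.
\end{equation}

Now fix $K\ge2$, and apply \eqref{eq:rec} repeatedly to its own first term until
the block length is at most $2^K$. Each index $k\ge K$ is used at most once, and
the product of the two arguments of $r$ never increases. The remaining term is at
most $2^KR_n$, because $R_m$ is nondecreasing. Thus
\begin{equation}\label{eq:fine}
r(m,\ell)\le2^KR_n+C_0Mn^\gamma\sum_{k\ge K}e_k
\qquad\text{whenever }m\ell\le n.
\end{equation}
Take $(m,\ell)=(1,n)$ and choose $K$ with $C_0\sum_{k\ge K}e_k\le\epsilon$.\qed

\subsection{Proof of Part (ii)}

By the maximal coupling theorem of \citet{goldstein} (see also
\citealp[Theorem 5.1]{rio17}), there is a copy $\{Z_t^*\}_{t\ge1}$ of
$\{Z_t\}_{t\ge1}$ that is independent of $\{Z_t\}_{t\le0}$ and satisfies
$\P(Z_t\ne Z_t^*)\le\beta(t)$ for all $t\ge1$. Let $I_0=\{1\}$ and
$I_j=\{2^{j-1}+1,\ldots,2^j\}$ for $j\ge1$, and put
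\[
\Delta_j=\sum_{t\in I_j}(\delta_{Z_t}-\delta_{Z_t^*}).
\]
Choose $t$ uniformly from $I_j$, and toss a fair coin $\varsigma=\pm1$. Let $U=Z_t$
if $\varsigma=1$ and $U=Z_t^*$ otherwise, and let $E=\{Z_t\ne Z_t^*\}$. The measure
$\pi_j=\P(U\in\cdot\,,E)$ satisfies $\pi_j\le\pi$ and has total mass $O(2^{-jb})$.
Define
\[
\mu=\frac1\Lambda\Big(\pi+\sum_{j\ge0}2^{jc}\pi_j\Big),
\]
where $\Lambda\in[1,\infty)$ is the normalizing constant. Since
$\|d\pi_j/d\pi\|_{L^s(\pi)}=O(2^{-jb/s})$, the density of $\mu$ has the stated
properties.

Let $M=\max_{m\le n}m^{-\gamma}R_m(\F;\mu)$, again assumed finite. The process
$\Delta_j$ is centered. It is the conditional expectation of
$2|I_j|\,\varsigma\one_E(\delta_U-\mu)$ given the two sequences. For independent
copies $\Delta_{j,1},\ldots,\Delta_{j,m}$ with $m\le n$, symmetrization and
Jensen's inequality give the first bound in
\begin{equation}\label{eq:Delta}
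\E\Big\|\sum_{i=1}^m\Delta_{j,i}\Big\|
\le4|I_j|\,\E\Big\|\sum_{i=1}^m\xi_i\one_{E_i}(\delta_{U_i}-\mu)\Big\|
\le16\Lambda\,2^{j(1-c\gamma)}Mm^\gamma.
\end{equation}
The second bound is Lemma \ref{lem:thin} with $P=\mu$ and
$\kappa=\Lambda2^{-jc}$. In the same way, $\pi\le\Lambda\mu$ yields
$r(m,1)\le8\Lambda Mm^\gamma$.

The sum of $\delta_{Z_t}-\pi$ over $-2^k<t\le2^k$ equals the sum of two independent
copies of $S_{2^k}$ plus $\sum_{j\le k}\Delta_j$. By \eqref{eq:Delta},
\[
r(m,2^{k+1})\le r(2m,2^k)+16\Lambda Mm^\gamma\sum_{j\le k}2^{j(1-c\gamma)}.
\]
Iterating, we find for $2^K\le n$ that
\[
r(1,2^K)\le16\Lambda M2^{K\gamma}
\Big(1+\sum_{j\ge0}2^{j(1-c\gamma)}\sum_{k\ge j}2^{-k\gamma}\Big).
\]
The double series converges because $\gamma(1+c)>1$. To finish, split
$\{1,\ldots,n\}$ into intervals according to the binary expansion of $n$, and sum
the resulting geometric series.\qed

\section{Proof of Theorem \ref{thm:donsker}}\label{app:donsker}

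We use the following facts from \citet[Sections 1.5 and 2.3]{vw}. Let $\F$ be
$P$-Donsker, and let $\F_\delta=\{f-h:f,h\in\F,\ \Var_P(f-h)<\delta^2\}$. Then $\F$
is totally bounded in the standard deviation semimetric of $P$, and
\begin{equation}\label{eq:iid}
L:=\sup_m\frac{R_m(\F;P)}{\sqrt m}<\infty,\qquad
\lim_{\delta\to0}\limsup_{m\to\infty}\frac{R_m(\F_\delta;P)}{\sqrt m}=0.
\end{equation}
To show that $\F$ is Donsker for $\{Z_t\}$, it is then enough to prove that the
finite-dimensional laws have Gaussian limits and that
\begin{equation}\label{eq:equi}
\lim_{\delta\to0}\limsup_{n\to\infty}\E\|\G_n\|_{\F_\delta}=0.
\end{equation}

We also use the scalar central limit theorems of \citet{ibr62,ibr75}. They give
$\Var(\G_nf)\to\sigma^2(f)<\infty$ and $\G_nf\overset{d}{\to}N(0,\sigma^2(f))$ in
each of three cases:
\begin{itemize}
\item $f\in L^2(\pi)$ and $\sum_k\rho(2^k)<\infty$;
\item $f$ is bounded and $\sum_j\beta(j)<\infty$;
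\item $f\in L^s(\pi)$ for some $s>2$, and $\sum_j\beta(j)^{1-2/s}<\infty$.
\end{itemize}

\emph{Part (i).} The finite-dimensional laws converge by the first case and the
Cram\'er--Wold device. Theorem \ref{thm:comp}(i) gives
\[
\E\|\G_n\|_{\F_\delta}\le C_\epsilon n^{-1/2}R_n(\F_\delta;\pi)+2\epsilon L.
\]
Letting $n\to\infty$, then $\delta\to0$, then $\epsilon\to0$ proves
\eqref{eq:equi}.

For the bootstrap, let $S^{(i)}$ be the sum of $\delta_{Z_t}-\pi$ over the $i$th
block, and put $\G_n^\circ=(k\ell)^{-1/2}\sum_{i\le k}\xi_iS^{(i)}$. Since
$\|\G_n^*-\G_n^\circ\|_\F=|k^{-1}\sum_i\xi_i|\,\|\G_{k\ell}\|_\F=o_P(1)$, we may
work with $\G_n^\circ$.

The pairs formed by $\xi_i$ and the $i$th block are a stationary sequence whose
mixing coefficients are at most $\beta(j)$ and $\rho(j)$. Apply Theorem
\ref{thm:comp}(i) to this sequence and to the functions $\xi_iS^{(i)}f$,
$f\in\F_\delta$. For $m$ independent pairs, the expected supremum is at most
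$2r(m,\ell)$, with $r$ computed for $\F_\delta$. By \eqref{eq:crude},
\[
\E\|\G_n^\circ\|_{\F_\delta}\le
2C_\epsilon(k\ell)^{-1/2}r(k,\ell)+4\epsilon C_0L.
\]
By \eqref{eq:fine} and \eqref{eq:iid}, the first term vanishes as $n\to\infty$ and
then $\delta\to0$. So $\G_n^\circ$ satisfies \eqref{eq:equi}.

Next fix $f\in L^2(\pi)$. The variables $\zeta_i=(S^{(i)}f)^2/\ell$ converge in law,
and their means converge to the mean $\sigma^2(f)$ of the limit. They are therefore
uniformly integrable. After truncation at any fixed level, their average has
variance tending to zero, because $\rho(j)\to0$ and $k\to\infty$. Hence
$k^{-1}\sum_i\zeta_i\to\sigma^2(f)$ and $k^{-1}\max_i\zeta_i\to0$ in probability.
Lindeberg's theorem, applied to the signs, gives convergence in probability of the
conditional finite-dimensional laws. Approximation of $\F$ by a finite
$\delta$-net completes the proof.

\emph{Part (ii).} Theorem \ref{thm:comp}(ii), applied to a single function with
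$\gamma=1/2$, gives $\E|\G_nf|\le C\|f\|_{L^2(\mu)}$. Bounded functions satisfy the
central limit theorem and are dense in $L^2(\mu)$. So $\G_nf$ has a centered
Gaussian limit for every $f\in L^2(\mu)$. Now take $\gamma\in(1/(1+c),1/2)$. Then
\[
\E\|\G_n\|_{\F_\delta}\le C\max_{m\le n}\Big(\frac mn\Big)^{1/2-\gamma}
\frac{R_m(\F_\delta;\mu)}{\sqrt m}.
\]
The upper limit of the right side is at most
$C\limsup_m m^{-1/2}R_m(\F_\delta;\mu)$. Thus \eqref{eq:iid} implies
\eqref{eq:equi}.\qed

\section{Proof of Theorem \ref{thm:markov}}\label{app:markov}

Let $H$ be the transition operator on the centered functions in $L^2(\pi)$. By the
Markov property, $\rho(j)=\|H^j\|$. If $\rho(j)\to0$, the decay is therefore
geometric. Also $\beta(j)=O(j^{-2})$ by monotonicity, so Theorem
\ref{thm:donsker}(i) applies.

Conversely, suppose that every countable $\pi$-Donsker class is Donsker for the
chain. We claim that $\sigma^2(f)\le C\|f\|_2^2$ for all bounded $f$, where
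$\|\cdot\|_2$ is the norm of $L^2(\pi)$. If not, there are bounded $f_k$ with
$\|f_k\|_2\le2^{-k}$ and $\sigma^2(f_k)\ge k$. After modification on a null set,
$\sup_k|f_k|$ is finite everywhere. Under i.i.d.\ sampling,
$\E\sup_{k\ge K}|\G_nf_k|\le2^{1-K}$ for all $n$, so $\{f_k\}$ is $\pi$-Donsker.
For the chain the limiting variances are unbounded, so there is no tight limit.
This contradiction proves the claim.

Let $\lambda_j=\P_{(Z_0,Z_j)}-\pi\otimes\pi$, with positive and negative parts
$\lambda_j^\pm$. The measure $\lambda_j^-$ has mass at most $\beta(j)$, and its
density with respect to $\pi\otimes\pi$ lies in $[0,1]$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:neg}
\int|f\otimes h|\,d\lambda_j^-\le\beta(j)^{1/2}\|f\|_2\|h\|_2.
\end{equation}
For bounded $f$ we have
$\sigma^2(f)=\Var_\pi(f)+2\sum_{j\ge1}\int f\otimes f\,d\lambda_j$. The claim and
\eqref{eq:neg} give $\sum_j\int f\otimes f\,d\lambda_j^+\le C'\|f\|_2^2$ for bounded
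$f\ge0$. Monotone convergence extends this to all nonnegative $f\in L^2(\pi)$.
Apply it to $|f|/\|f\|_2+|h|/\|h\|_2$, and use \eqref{eq:neg} once more. For
centered complex-valued $f$ and $h$, we get
\[
\sum_{j\ge1}|\langle f,H^jh\rangle|
\le\sum_{j\ge1}\int|f\otimes h|\,d|\lambda_j|\le C''\|f\|_2\|h\|_2.
\]
Hence $\|(I-zH)^{-1}\|\le1+C''$ for all complex $z$ with $|z|<1$. The norm of a
resolvent is unbounded near the spectrum, so $H$ has no spectrum on the unit
circle. As $\|H\|\le1$, its spectral radius is less than one, and
$\rho(j)\to0$.\qed

\section{Proofs for Section \ref{sec:plm}}\label{app:plm}

\begin{proof}[Proof of Theorem \ref{thm:plm}]
Write $\P_n$ for the empirical measure and $\|\cdot\|_2$ for the norm of
$L^2(\pi)$. Since $D_n\ge1$, we have $\epsilon<1/2$. Put
\[
\gamma=\epsilon/8,\qquad K_n=n^{1/q},\qquad r_n=n^{-1/4-\epsilon/4}.
\]
Let $e$ denote either of the residuals $V=T-f_T(X)$ and
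$Y-f_Y(X)=\theta_0V+u$, and let $\bar e=e\one\{|e|\le K_n\}$. Let $h$ range over
either of the classes $\Nn-f_0$.

\emph{Stochastic equicontinuity.} For $r_n\le\delta\le4B$, let $\mathcal H_\delta$
consist of the functions $\bar eh$ and $h^2$ with $\|h\|_2\le\delta$. In setting
(a), put $\mu=\pi$. In setting (b), take $\mu$ from Theorem \ref{thm:comp}(ii) with
$c=1/\gamma$ and $b>\gamma^{-2}$, so that $d\mu/d\pi\in L^{1/\gamma}(\pi)$. Since
$|h|\le2B$, H\"older's inequality gives, in both settings,
\[
\|h\|_{L^2(\mu)}\le C\delta^{1-\gamma}\le Cn^{\gamma}\delta.
\]
Symmetrization, the contraction inequalities \citep[Chapter 4]{lt} and Assumption
\ref{as:plm}(iii) now yield
\[
R_m(\mathcal H_\delta;\mu)\le CK_n\big(n^\gamma\delta\sqrt{mD_n}+D_n\big),
\qquad m\le n.
\]
By Theorem \ref{thm:comp} and $K_n^2D_n=O(n^{1/2-\epsilon})$,
\[
\E\|\P_n-\pi\|_{\mathcal H_\delta}
\le Cn^{2\gamma}K_n\big(\delta\sqrt{D_n/n}+D_n/n\big)\le C\delta r_n.
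\]
Divide by $\delta$, and sum over the $O(\log n)$ values $\delta=2^kr_n$ in the
stated range. This shows that
\[
\sup_h\frac{|(\P_n-\pi)(\bar eh)|+|(\P_n-\pi)h^2|}{\|h\|_2+r_n}=O_P(r_n\log n).
\]

We next remove the truncation. We have $n\P(|e|>K_n)\to0$. Also
$\E[e\mid X]=0$ gives $|\pi(\bar eh)|\le CK_n^{1-q}=o(n^{-1/2})$. Consequently,
uniformly in $h$,
\begin{equation}\label{eq:unif}
|\P_n(eh)|+\big|\P_nh^2-\|h\|_2^2\big|\le o_P(n^{-1/4})\|h\|_2+o_P(n^{-1/2}).
\end{equation}

\emph{First stage rates.} Consider either regression, with its own residual $e$
and error $\hat h=\hat f-f_0$. Choose $h^*\in\Nn-f_0$ with
$\|h^*\|_2=o(n^{-1/4})$. Approximate minimization gives
\[
\P_n\hat h^2-2\P_n(e\hat h)\le\P_n(h^*)^2-2\P_n(eh^*)+o_P(n^{-1/2}).
\]
By \eqref{eq:unif},
$\|\hat h\|_2^2\le o_P(n^{-1/4})\|\hat h\|_2+o_P(n^{-1/2})$, so
$\|\hat h\|_2=o_P(n^{-1/4})$. A second use of \eqref{eq:unif} shows that
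$\P_n\hat h^2$, $\P_n(V\hat h)$ and $\P_n(u\hat h)$ are $o_P(n^{-1/2})$ for both
$\hat h_T$ and $\hat h_Y$.

\emph{Second stage.} These bounds, the Cauchy--Schwarz inequality and the ergodic
theorem give
\[
\hat\theta-\theta_0
=\frac{\P_n\{(V-\hat h_T)(u-\hat h_Y+\theta_0\hat h_T)\}}{\P_n(V-\hat h_T)^2}
=\frac{\P_n(Vu)+o_P(n^{-1/2})}{\E V_0^2+o_P(1)}.
\]
The score $Vu$ is centered and has $q/2>2$ moments. The scalar theorems quoted in
Appendix \ref{app:donsker} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dnn}]
The networks depend continuously on their parameters, so the class is separable in
the supremum norm. By \citet[Theorem 2]{kl}, fully connected ReLU networks of depth
$O(\log N)$ and width $O(N^d)$ approximate a H\"older function of order $p$
uniformly with error $O(N^{-2p})$. Clipping does not increase this error. With
$N\asymp n^{w/d}$, it is $O(n^{-2pw/d})=o(n^{-1/4})$.

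A ReLU architecture with $W$ parameters and depth $L$ has pseudo-dimension
$O(WL\log W)$ \citep{bhlm}, which here is $v_n=O(n^{2w}\log^3n)$. Clipping and
subtracting $f_0$ do not increase it. For a uniformly bounded class of
pseudo-dimension $v_n$, the maximal inequality of \citet[Corollary 5.1]{cck}
bounds the expectation in Assumption \ref{as:plm}(iii) by
$C(\delta\sqrt{mv_n\log n}+v_n\log n)$, for every $P$ and every $\delta\ge1/n$.
Smaller $\delta$ are covered by monotonicity. We may therefore take
$D_n=Cn^{2w}\log^4n$, and Assumption \ref{as:plm}(iii) holds because
$2w+2/q<1/2$.
\end{proof}

\end{document}
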